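\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{A}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\di}{{\rm d}}
\newcommand{\F}{\tilde F}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Limit theorems for kernel predictive sequences:\\ absolute continuity, exact smoothness and coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A kernel density estimator, used as a predictive rule, generates an asymptotically exchangeable sequence, and so defines a prior and a martingale posterior. We determine the regularity of this prior and the frequentist behaviour of this posterior, for both the classical and the recursive estimator on $\R^d$. First, we prove a dichotomy for nonincreasing bandwidths $h_n$. The directing measure has a density if $\sum_n n^{-2}(\sum_{k>n}h_k^2/k)^{-d/2}$ converges, and is singular otherwise. We then show that, if $h_n$ is of order $n^{-1/(2\beta+d)}$, the H\"older exponent of the density is exactly $\beta$, whichever H\"older kernel is used. Thus the bandwidth associated with smoothness $\beta$ in minimax theory produces a prior of smoothness $\beta$. Finally, we derive a Central Limit Theorem for the posterior of the density. For i.i.d.\ data from a $\beta$-H\"older density, $\beta\le2$, the posterior contracts at the minimax rate, and its credible bands have coverage tending to one, without undersmoothing, bias correction or inflation.
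\end{abstract}

\section{Introduction}

Let $X=(X_n)_{n\ge1}$ be a sequence of random variables in $\R^d$, and let $P_n$ be the conditional law of $X_{n+1}$ given $X_1,\dots,X_n$. We call $X$ a \emph{kernel predictive sequence} if each $P_n$ is a classical or recursive kernel density estimator computed from $X_1,\dots,X_n$, see Definition~\ref{def:kps}. Under a mild condition on the bandwidths, $P_n$ converges weakly to a random probability measure $\F$, and $X$ is asymptotically exchangeable with directing measure $\F$ \citep{ald85}. In Bayesian predictive inference \citep{fhw23,fp25}, the law of $\F$ acts as a prior, and its conditional law given the data is the martingale posterior. This prior is never written down, so it is not clear what one assumes by using it.

The question of which statistical model underlies a kernel estimator goes back to West \cite{west91}. Kernel predictive sequences are in general not conditionally identically distributed, so the theory of \cite{bpr04,bpr13} does not apply to them. They were one motivation for the almost conditionally identically distributed (a.c.i.d.) sequences of Battiston and Cappello \cite{bc25}, who obtained $\F$ for rapidly decreasing bandwidths and left its absolute continuity open. In \cite{bc26}, the same authors characterize absolute continuity for general a.c.i.d.\ sequences, through the limits of $P_n(B)$ over all null sets $B$, and prove Central Limit Theorems (CLTs) for the mass of a fixed set. Their characterization is not evaluated for kernel rules.

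The closest work is that of Hilbert, Christensen, Svardal, R{\o}nneberg and Stoltenberg \cite{hcsrs26}; see also \cite{hil26}. For bandwidths $h_n=cn^{-a}$, they prove that $\F$ exists. For the classical estimator, they show that $\F$ has a density when $d=1$, $a<1$ and the kernel is bounded, symmetric and unimodal with a finite first moment. They obtain uniform convergence of the predictive densities when $a<1/(2d)$, for smooth kernels with nonnegative Fourier transform. They leave convergence in total variation open for $1/2\le a<1$, and study the coverage of credible intervals by simulation. Coverage cannot be taken for granted, since credible sets from predictive resampling may be miscalibrated even for finite-dimensional functionals \citep{fw26}. The following example shows what we obtain in the simplest setting.

\begin{example}\label{ex:intro}
Let $d=1$, let the kernel be Gaussian, and let $h_n=n^{-a}$. If $a\ge1$, then $\F$ is singular and has Hausdorff dimension $1/a$. If $a<1$, the predictive densities converge uniformly to a density whose H\"older exponent is exactly $(1-a)/(2a)$. The textbook choice $a=1/5$ gives the exponent $2$. With this choice, and i.i.d.\ data from a density with two bounded derivatives, the posterior contracts at rate $n^{-2/5}$, and its credible bands contain the true density with probability tending to one.
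\end{example}

This paper has three main results. Firstly, Theorem~\ref{thm:dich} shows that $\F$ is either a.s.\ absolutely continuous or a.s.\ singular, and gives an explicit series that decides which. The usual consistency condition $nh_n^d\to\infty$ is neither necessary nor sufficient. Secondly, Theorems~\ref{thm:smooth} and~\ref{thm:rough} identify the exact smoothness of the density throughout the range $a<1/d$. Theorem~\ref{thm:smooth} also gives uniform convergence in this range, which answers the question of \cite{hcsrs26} for symmetric H\"older kernels with finite variance. Thirdly, Theorems~\ref{thm:clt} and~\ref{thm:freq} give the Gaussian limit of the posterior, its contraction rate, and the frequentist coverage of its credible intervals and bands.

Some of our tools come from earlier work. The martingale of Lemma~\ref{lem:mart} and the $L^2$ approach to the existence of a density appear, in Fourier form, in \cite{hcsrs26}. The genealogy used in Lemma~\ref{lem:pure} is standard for measure-valued urns \citep{mm17,bt22}. The dichotomy has analogues in the law of pure types \citep{jw35} and in the theory of measure-valued diffusions \citep{dh79,ks88}.

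Section~\ref{sec:def} defines the sequences, and Section~\ref{sec:ac} proves the dichotomy. Section~\ref{sec:smooth} treats smoothness, Section~\ref{sec:clt} the CLT, and Section~\ref{sec:freq} the frequentist results. Standard inequalities and a comparison lemma for maxima are collected in the Appendix.
\vspace{0.3cm}

\noindent\textbf{Notation}: $\cG_n=\sigma(X_1,\dots,X_n)$ and $\E_n=\E(\cdot\mid\cG_n)$. Absolute continuity refers to Lebesgue measure, and an absolutely continuous measure is identified with its density. We write $*$ for convolution, $\delta_x$ for a point mass, and $\hat\mu(t)=\int e^{it\cdot x}\mu(\di x)$. The norm of $L^r(\R^d)$ is $\|\cdot\|_r$, and $\tn{u}_r=(\E\|u\|_r^r)^{1/r}$ for a random function $u$. For $\gamma>0$ and $l=\lceil\gamma\rceil-1$, $C^\gamma$ is the space of functions whose derivatives up to order $l$ are bounded, and whose derivatives of order $l$ are uniformly $(\gamma-l)$-H\"older. The relations $\lesssim$ and $\asymp$ hold up to constants that do not depend on time indices, frequencies or locations. The letter $\zeta$ denotes a positive exponent that may change from line to line, but never depends on the order $r$ of a moment.

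\section{Kernel Predictive Sequences}\label{sec:def}

Fix a probability density $K$ on $\R^d$, bandwidths $h_n>0$, a number $\theta\ge0$ and a probability measure $\nu_0$. Put $K_n(x)=h_n^{-d}K(x/h_n)$ and $\alpha_n=1/(\theta+n)$ for $n\ge1$.

\begin{definition}[Kernel Predictive Sequences]\label{def:kps}
Let either $(A_n,B_n)=(K_n,\delta_0)$ for all $n$ (the \emph{recursive} rule), or $(A_n,B_n)=(\delta_0,K_n)$ for all $n$ (the \emph{classical} rule). Define
\[
\nu_n=\alpha_n\Big(\theta\nu_0+\sum_{i=1}^n\delta_{X_i}*A_i\Big)\quad(n\ge1),\qquad P_n=\nu_n*B_{n+1}\quad(n\ge0).
\]
$X$ is a \emph{kernel predictive sequence} if $X_{n+1}$ has conditional law $P_n$ given $\cG_n$, for all $n\ge0$. Its law is denoted by $\PP$.
\end{definition}

The recursive rule is the kernel P\'olya sequence of \cite[Example 3]{bc26}. For the classical rule with $\theta=0$, $P_n$ is the usual kernel estimator with bandwidth $h_{n+1}$.

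Given any values of $X_1,\dots,X_n$, let $\Pi_n$ be the law of the sequence obtained by continuing with the rule. The law of $\F$ under $\Pi_n$ is the martingale posterior. The continuation is itself a kernel predictive sequence, with parameters $\theta+n$, $\nu_n$ and $(h_{n+k})_{k\ge1}$. Hence the almost sure properties of $\F$ proved below also hold under $\Pi_n$, for every data set. The following is assumed throughout.

\begin{assumption}\label{a1}
$K$ is symmetric and $\int|z|^2K(z)\di z<\infty$. The sequence $(h_n)$ is nonincreasing and $\sum_nh_n^2/n<\infty$.
\end{assumption}

Let $I_k\sim\text{Bernoulli}(\alpha_k)$ and $Z_k\sim K$ be independent. For $0\le n\le N\le\infty$, let $\Lambda_{n,N}$ be the law of $\sum_{n<k\le N}I_kh_kZ_k$, and put
\[
\Lambda_n=\Lambda_{n,\infty},\qquad L_n=A_n*\Lambda_n,\qquad H_n^2=\sum_{k>n}\alpha_kh_k^2 .
\]
These laws are symmetric, and $\Lambda_n$ has second moment $H_n^2\int|z|^2K$. Moreover,
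\begin{equation}\label{eq:fourier}
|\hat\Lambda_{n,N}(t)|=\prod_{n<k\le N}|1-\alpha_k+\alpha_k\hat K(h_kt)|\le\exp\Big(-\sum_{n<k\le N}\alpha_k\big(1-|\hat K(h_kt)|\big)\Big).
\end{equation}
Conditioning on the first $j>n$ with $I_j=1$ gives
\begin{equation}\label{eq:first}
\Lambda_{n,N}=\sum_{n<j\le N}\alpha_j\pi_{n,j-1}\,K_j*\Lambda_{j,N}+\pi_{n,N}\,\delta_0,\qquad \pi_{n,N}=\prod_{n<k\le N}(1-\alpha_k)\lesssim\frac{n+1}{N+1}.
\end{equation}

\begin{lemma}\label{lem:mart}
Almost surely, $\nu_n$ and $P_n$ converge weakly to a random probability measure $\F$. Its conditional mean is $m_n:=\E_n\F=\nu_n*\Lambda_n$, and
\begin{equation}\label{eq:incr}
m_n-m_{n-1}=\alpha_n(\delta_{X_n}-P_{n-1})*L_n .
\end{equation}
\end{lemma}
\begin{proof}
We have $\nu_n=(1-\alpha_n)\nu_{n-1}+\alpha_n\delta_{X_n}*A_n$ and $P_{n-1}*A_n=\nu_{n-1}*K_n$. Therefore
\begin{equation}\label{eq:rec}
\nu_n=\nu_{n-1}*\Lambda_{n-1,n}+\alpha_n(\delta_{X_n}-P_{n-1})*A_n .
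\end{equation}
Convolving with $\Lambda_n$ shows that $\nu_n*\Lambda_n$ is a martingale with increments \eqref{eq:incr}. A martingale of random probability measures on a Polish space converges weakly a.s., and is the conditional mean of its limit \citep[Lemma 7.14]{ald85}. Since $\Lambda_n$ and $B_n$ tend weakly to $\delta_0$, the sequences $\nu_n$ and $P_n$ have the same limit.
\end{proof}

\section{Absolute Continuity and Singularity of $\F$}\label{sec:ac}

We first exclude measures of mixed type.

\begin{lemma}\label{lem:pure}
Either $\F$ is a.s.\ absolutely continuous, or it is a.s.\ singular.
\end{lemma}
\begin{proof}
Fix $n\ge1$. For $k>n$,
\[
\nu_{k-1}=\pi_{n,k-1}\nu_n+\alpha_{k-1}\sum_{n<i<k}\delta_{X_i}*A_i .
\]
Generate $X_k$ by choosing a component of this mixture, sampling from it, and adding an independent step with law $B_k$. If the component is $\nu_n$, then $k$ founds a family, labelled $k$. If it is $\delta_{X_i}*A_i$, then $k$ joins the family of $i$. Thus $X_k=Y_{j(k)}+D_k$, where $j(k)$ is the family of $k$ and $D_k$ is a sum of kernel steps. The variables $(Y_j)_{j>n}$ are i.i.d.\ from $\nu_n$ given $\cG_n$, and the array $(j(k),D_k)_{k>n}$ is independent of $\cG_n$ and $(Y_j)$.

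Let $\nu_{N,j}=\alpha_N\sum_{n<k\le N,\,j(k)=j}\delta_{D_k}*A_k$, so that
\[
\nu_N=\pi_{n,N}\nu_n+\sum_{j>n}\delta_{Y_j}*\nu_{N,j}.
\]
As in Lemma~\ref{lem:mart}, $(\nu_{N,j}*\Lambda_N)_{N\ge j}$ is a martingale of subprobability measures. Placing the missing mass on an isolated point, we see that $\nu_{N,j}$ converges weakly a.s.\ to some $F_j$. The index $j$ is a founder with probability $\pi_{n,j-1}$, so $\E F_j=\alpha_j\pi_{n,j-1}K_j*\Lambda_j$. By \eqref{eq:first}, $\sum_j\E F_j=\Lambda_n$. Hence the masses of the $F_j$ add up to one a.s., and
\[
\F=\sum_{j>n}\delta_{Y_j}*F_j .
\]

Let the superscript $ac$ denote the absolutely continuous part. Then $\F^{ac}=\sum_j\delta_{Y_j}*F_j^{ac}$. In particular, $\sum_j\E F_j^{ac}(\R^d)$ equals $\rho:=\E\F^{ac}(\R^d)$, for every $n$. If $g$ is bounded and $1$-Lipschitz, independence gives
\[
\Big|\E_n\int g\,\di\F^{ac}-\rho\int g\,\di\nu_n\Big|\le\sum_j\E\int|z|F_j(\di z)=\int|z|\Lambda_n(\di z).
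\]
Letting $n\to\infty$, and letting $g$ range over a countable determining class, we get $\F^{ac}=\rho\F$ a.s. The singular part is then $(1-\rho)\F$. The two parts are mutually singular, so $\rho\in\{0,1\}$.
\end{proof}

\begin{theorem}\label{thm:dich}
If
\begin{equation}\label{eq:crit}
\sum_{n\ge1}\frac1{n^2H_n^d}<\infty,
\end{equation}
then $\F$ a.s.\ has a square integrable density. Otherwise $\F$ is a.s.\ singular.
\end{theorem}
\begin{proof}
\emph{Sufficiency.} The increments \eqref{eq:incr} are orthogonal, and $|\hat\Lambda_n(t)|$ is nondecreasing in $n$. Hence
\[
\E|\hat\F(t)|^2\le\hat\Lambda_0(t)^2+\sum_{n\ge1}\alpha_n^2\hat\Lambda_n(t)^2\le2\sum_{n\ge1}n^{-2}\hat\Lambda_n(t)^2 .
\]
Since $K$ is a density with a nonsingular covariance matrix, there are $R,c>0$ such that $|\hat K(u)|\le1/4$ for $|u|>R$, and $1-|\hat K(u)|\ge c|u|^2$ for $|u|\le R$. Let $N$ be the least $n\ge1$ with $h_{n+1}|t|\le R$. By \eqref{eq:fourier},
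\[
\hat\Lambda_n(t)^2\le e^{-2c|t|^2H_n^2}\quad(n\ge N),\qquad \hat\Lambda_n(t)^2\lesssim(n/N)^{3/2}\hat\Lambda_N(t)^2\quad(1\le n<N).
\]
The terms with $n<N$ contribute at most a constant times $\hat\Lambda_N(t)^2/N$, which is at most $\sum_{n\ge N}n^{-2}\hat\Lambda_n(t)^2$. Therefore
\begin{equation}\label{eq:spec}
\E|\hat\F(t)|^2\lesssim\sum_{n\ge1}n^{-2}e^{-2c|t|^2H_n^2}.
\end{equation}
The integral of the right side is a multiple of the series in \eqref{eq:crit}. If it is finite, Plancherel's theorem gives a density in $L^2$.

\emph{Necessity.} By Lemma~\ref{lem:pure}, it suffices to derive \eqref{eq:crit} when $\F$ a.s.\ has a density $f$. In that case $m_n=\E_nf$ and $\E\|m_n-f\|_1\to0$.

Let $\Gamma(u)=u-\log(1+u)$ for $u>-1$. This function is convex and nonnegative, and on $[0,\infty)$ it is increasing and comparable to $\min(u,u^2)$. Put $u_n=(m_n-m_{n-1})/(1+m_{n-1})$. Then $\E\int u_n=0$ and $1+u_n=(1+m_n)/(1+m_{n-1})$. Telescoping gives
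\begin{equation}\label{eq:budget}
\sum_{n\ge1}\E\int\Gamma(u_n(x))\,\di x\le\int\log(1+m_0(x))\,\di x\le1 .
\end{equation}

We bound each term from below by looking near $X_n$. Let $e_n=P_{n-1}*L_n=\nu_{n-1}*K_n*\Lambda_n$. Since $m_{n-1}*K_n=(1-\alpha_n)e_n+\alpha_ne_n*K_n$, we have $\|e_n-m_{n-1}*K_n\|_1\le2\alpha_n$. Hence $\E\|e_n-f\|_1\to0$.

Put $r_n^2=h_n^2+H_n^2$, and choose $C$ such that $L_n(\{|z|>Cr_n\})\le1/4$ for all $n$. Let $O_n$ be the ball with centre $X_n$ and radius $Cr_n$, let $v_n$ be its volume, and let $T_n=O_n\cap\{m_{n-1}\le M\}$. By \eqref{eq:incr} and $\E_{n-1}(\delta_{X_n}*L_n)=e_n$,
\[
\frac1{\alpha_n}\E\int_{T_n}(m_n-m_{n-1})\ge\frac34-\E\int_{\{m_{n-1}>M\}}e_n-\E\int_{O_n}e_n .
\]
The two sets on the right have volumes at most $1/M$ and $v_n$, and $v_n\to0$. By dominated convergence, $\E\sup\{\int_Tf:\text{vol}(T)\le\epsilon\}\to0$ as $\epsilon\to0$. We can therefore fix $M$ so that the right side is at least $1/2$ for all large $n$. Jensen's inequality, applied on $O_n$ and then to the expectation, yields
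\[
\E\int\Gamma(u_n)\ge\E\int_{O_n}\Gamma\Big(\frac{\mathbb I_{T_n}(m_n-m_{n-1})^+}{1+M}\Big)\ge v_n\,\Gamma\Big(\frac{\alpha_n}{2(1+M)v_n}\Big)\gtrsim\min\Big(\frac1n,\frac1{n^2r_n^d}\Big).
\]
As $(h_n)$ is nonincreasing, $r_{2n}\lesssim H_n$. So \eqref{eq:budget} gives $\sum_n\min(n^{-1},n^{-2}H_n^{-d})<\infty$. Whenever $nH_n^d\le1$, the terms of this series with index in $[n,2n]$ add up to at least $1/4$. This can happen only finitely often, and \eqref{eq:crit} follows.
\end{proof}

\begin{example}
If $h_n^d=(\log n)^b/n$ for large $n$, then $H_n\asymp h_n$, and $\F$ has a density if and only if $b>1$. For $0<b\le1$, we have $nh_n^d\to\infty$, and yet $\F$ is singular.

In the other direction, let $h_n=n_j^{-2}$ for $n_j<n\le n_{j+1}$, where $n_1=2$ and $n_{j+1}=n_j\lceil\exp(n_j^4/j^2)\rceil$. The $j$-th block contributes an amount of order $j^{-2}$ to $\sum_n\alpha_nh_n^2$. So A\ref{a1} holds, and $H_n\gtrsim1/j$ on that block. Hence \eqref{eq:crit} holds, although $\liminf_nnh_n^d=0$.
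\end{example}

In the singular regime, the bandwidth determines the dimension of $\F$.

\begin{theorem}\label{thm:dim}
Let $a\ge1/d$. If $h_n\lesssim n^{-a}$, then a.s.\ $\F$ is carried by a set of Hausdorff dimension at most $1/a$. If $h_n\asymp n^{-a}$, then a.s.\ $\F$ also vanishes on every Borel set of dimension less than $1/a$.
\end{theorem}
\begin{proof}
Fix $0<b<a$, and let $T_n$ be the union of the balls of radius $n^{-b}$ centred at $X_1,\dots,X_n$. For $i\le n$, the law $A_i*\Lambda_n$ has second moment $O(i^{-2a})$. By Chebyshev's inequality,
\[
\E\F(T_n^c)=\E\,m_n(T_n^c)\lesssim\frac1n\Big(1+\sum_{i\le n}\min(1,n^{2b}i^{-2a})\Big)\lesssim n^{-\zeta}.
\]
By Borel--Cantelli, $\F$ is a.s.\ carried by $\liminf_jT_{2^j}$, which has dimension at most $1/b$. Intersecting over a sequence $b\uparrow a$ proves the first claim.

If $h_n\asymp n^{-a}$, then \eqref{eq:spec} gives $\E|\hat\F(t)|^2\lesssim(1+|t|)^{-1/a}$. For $0<s<1/a$, the energy
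\[
\iint|x-y|^{-s}\F(\di x)\F(\di y)=c_{d,s}\int|\hat\F(t)|^2|t|^{s-d}\di t
\]
is thus a.s.\ finite. A measure with finite $s$-energy vanishes on sets of dimension less than $s$ \citep[Chapters 8 and 12]{mat95}.
\end{proof}

\begin{example}
The kernel P\'olya sequence studied in \cite{bc26} has a Gaussian kernel and $h_n=e^{-n}$. All its predictive densities are analytic, but $\F$ is carried by a set of Hausdorff dimension zero. It has no atoms, by Wiener's lemma, because the right side of \eqref{eq:spec} vanishes as $|t|\to\infty$.
\end{example}

\section{Smoothness of the Density of $\F$}\label{sec:smooth}

In the rest of the paper we also assume the following.

\begin{assumption}\label{a2}
$K$ and $P_0$ belong to $C^\gamma$ for some $\gamma>0$. For some $\beta>0$, the sequence $n^ah_n$ has a finite positive limit, where $a=1/(2\beta+d)$.
\end{assumption}

The Gaussian, Laplace, triangular and Epanechnikov kernels all qualify. The condition on $P_0$ is automatic for the classical rule. Under A\ref{a2},
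\[
H_n\asymp h_n,\qquad (nh_n^d)^{-1}\asymp n^{ad-1}\asymp h_n^{2\beta},
\]
and $\F$ has a density $f$ by Theorem~\ref{thm:dich}. We write $p_n$ for the density of $P_n$.

We treat simulated and i.i.d.\ data together. Fix a H\"older continuous density $f_0$. Let $\Q_n$ be the law under which $X_1,\dots,X_n$ are i.i.d.\ from $f_0$ and the sequence then continues according to $\Pi_n$. Thus $\Q_0=\PP$. Let $\bar\nu_n$ and $\bar m_n$ be the means of $\nu_n$ and $m_n$ under $\Q_n$. Fix $0<\gamma_0<\min(1,\beta)$ such that $K,p_0,f_0\in C^{\gamma_0}$, and put $\gamma_1=\gamma_0/4$. Note that $a(d+\gamma_0)<1$.

The next lemma shows that the resampling itself smooths, at a rate that does not depend on the kernel.

\begin{lemma}\label{lem:kern}
For $0\le n\le N<\infty$, let $g$ be either $\Lambda_n$ or $\Lambda_{n,N}*K_{N+1}$. Then $\|g\|_\infty\lesssim(n+1)^{ad}$ and $\|g\|_{C^{\gamma_0}}\lesssim(n+1)^{a(d+\gamma_0)}$. Moreover, for $n\ge1$,
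\begin{equation}\label{eq:decay}
|\hat\Lambda_n(t)|\lesssim(1+h_n|t|)^{-1/a},\qquad\text{that is,}\qquad\alpha_n|\hat\Lambda_n(t)|\lesssim\frac1{n+|t|^{1/a}} .
\end{equation}
\end{lemma}
\begin{proof}
The two norms of $K_j$ are $O(j^b)$, with $b=ad$ and $b=a(d+\gamma_0)$ respectively. Convolution with a probability measure does not increase them. By \eqref{eq:first}, the corresponding norm of $g$ is at most a constant times
\[
(n+1)\sum_{j>n}j^{b-2}+(n+1)(N+1)^{b-1}\lesssim(n+1)^b,
\]
since $b<1$.

For $|z|\le1$ and $R\ge2$, A\ref{a1} and A\ref{a2} give $\|K(\cdot+z)-K\|_1\lesssim|z|^{\gamma_0}R^d+R^{-2}$. Optimizing over $R$ and taking $z=\pi t/|t|^2$, we get $|\hat K(t)|\lesssim|t|^{-\zeta}$. Now suppose that $h_n|t|\ge1$, and keep in \eqref{eq:fourier} only the indices $k>n$ with $h_k|t|\ge1$. Over these indices,
\[
\sum\alpha_k\ge a^{-1}\log(h_n|t|)-O(1),\qquad\sum\alpha_k|\hat K(h_kt)|\lesssim|t|^{-\zeta}\sum_{k\lesssim|t|^{1/a}}k^{a\zeta-1}\lesssim1 .
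\]
This proves \eqref{eq:decay}, which is trivial when $h_n|t|<1$.
\end{proof}

The size of an update depends on the current predictive density, which is itself a sum of earlier updates. The following inequality breaks this circle, since it bounds moments of order $r$ by moments of order $r/2$.

\begin{lemma}\label{lem:mom}
Let $X_k$ have conditional density $q_{k-1}$ given $\cG_{k-1}$. Let $g_k$ be nonrandom functions with $\sum_k\|g_k\|_2^2\le\epsilon^2$ and $\sup_k\|g_k\|_\infty\le\epsilon$. Then, for $r\ge2$,
\[
\tn{\textstyle\sum_k(\delta_{X_k}-q_{k-1})*g_k}_r\le C_r\,\epsilon\,\big(1+\sup_k\tn{q_{k-1}}_{r/2}\big)^{1/2}.
\]
\end{lemma}
\begin{proof}
For fixed $x$, the terms $d_k(x)=g_k(x-X_k)-(q_{k-1}*g_k)(x)$ are martingale differences, with conditional variances at most $(g_k^2*q_{k-1})(x)$. Apply Rosenthal's inequality \eqref{eq:ros} and integrate over $x$. By the inequalities of Minkowski and Young,
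\[
\tn{\textstyle\sum_kg_k^2*q_{k-1}}_{r/2}\le\epsilon^2\sup_k\tn{q_{k-1}}_{r/2},\qquad\sum_k\|d_k\|_r^r\le2^r\sum_k\|g_k\|_\infty^{r-2}\|g_k\|_2^2\le(2\epsilon)^r.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:bounds}
Let $r\ge2$ and $0<\gamma<\gamma'<\beta$. Under $\Q_n$, uniformly over $n\ge0$ and $N\ge\max(n,1)$:
\begin{enumerate}
\item[(i)] $\E\|p_N\|_{C^{\gamma_1}}^r+\E\|m_N\|_{C^{\gamma_1}}^r\lesssim1$, and $(\E\|p_N-m_N\|_\infty^r)^{1/r}\lesssim h_N^{\gamma_1}$;
\item[(ii)] $\tn{f-m_N}_r\lesssim h_N^\beta$, and $(\E\|f-m_N\|_{C^\gamma}^r)^{1/r}\lesssim h_N^{\beta-\gamma'}$;
\item[(iii)] for $N=n$, the bounds in (ii) also hold for $m_n-\bar m_n$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Under $\Q_n$, the conditional density $q_{k-1}$ of $X_k$ is $f_0$ for $k\le n$ and $p_{k-1}$ for $k>n$. Iterating \eqref{eq:rec} from time $n$ gives
\begin{equation}\label{eq:duh}
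p_N=\bar\nu_n*\Lambda_{n,N}*B_{N+1}+\sum_{k=1}^N(\delta_{X_k}-q_{k-1})*g_k,\qquad g_k=\alpha_{k\vee n}\,A_k*\Lambda_{k\vee n,N}*B_{N+1}.
\end{equation}
We have $\|g_k\|_1\le1/k$ and $\|g_k\|_{C^{\gamma_0}}\lesssim(k\vee n)^{a(d+\gamma_0)-1}\le k^{-\zeta}$. For the recursive rule this follows from $A_k=K_k$, and for the classical rule from Lemma~\ref{lem:kern}.

The first term of \eqref{eq:duh} is a probability density that is bounded in $C^{\gamma_0}$. Indeed, $\bar\nu_n$ is a mixture of the densities $f_0*A_i$ and of $\nu_0$, the latter with weight $O(1/(n+1))$. For the recursive rule $\nu_0=p_0$, and for the classical rule Lemma~\ref{lem:kern} applies.

Let $a_r$ be the supremum of $\|f_0\|_r$ and of all the $\tn{p_N}_r$ under $\Q_n$, over $0\le n\le N$. Then $a_1=1$. Since $\sum_k\|g_k\|_2^2\lesssim\sum_kk^{-1-\zeta}$, Lemma~\ref{lem:mom} gives $a_r\lesssim(1+a_{r/2})^{1/2}$. So $a_r$ is finite for $r=2,4,8,\dots$, and by interpolation for all $r\ge1$. From now on, the last factor in Lemma~\ref{lem:mom} is bounded.

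Let $(\varphi_j)_{j\ge0}$ be the Littlewood--Paley sequence of Appendix~\ref{app:aux}. Then $\|\varphi_j*g_k\|_\infty\lesssim2^{-j\gamma_0}k^{-\zeta}$ and $\|\varphi_j*g_k\|_1\lesssim1/k$. Lemma~\ref{lem:mom} applies to the functions $\varphi_j*g_k$ with $\epsilon\asymp2^{-j\gamma_0/2}$. For $r>4d/\gamma_0$, the embedding \eqref{eq:emb} gives $\E\|p_N\|_{C^{\gamma_1}}^r\lesssim1$, and lower moments follow. The same argument bounds $m_N$, with $B_{N+1}$ replaced by $\Lambda_N$ in \eqref{eq:duh}. Finally, $p_N*\Lambda_N=m_N*B_{N+1}$, so
\[
\|p_N-m_N\|_\infty\le\|p_N-p_N*\Lambda_N\|_\infty+\|m_N*B_{N+1}-m_N\|_\infty\lesssim h_N^{\gamma_1}\big(\|p_N\|_{C^{\gamma_1}}+\|m_N\|_{C^{\gamma_1}}\big).
\]

(ii) By \eqref{eq:incr}, $f-m_N=\sum_{k>N}(\delta_{X_k}-q_{k-1})*g_k$, where now $g_k=\alpha_kL_k$. Lemma~\ref{lem:kern} gives $\|g_k\|_\infty\lesssim k^{ad-1}$ and $\|g_k\|_2^2\lesssim k^{ad-2}$. So Lemma~\ref{lem:mom} applies with $\epsilon\asymp h_N^\beta$, which proves the first bound. For $j\ge1$, \eqref{eq:decay} gives
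\[
\|\varphi_j*g_k\|_\infty\lesssim\frac{2^{jd}}{k+2^{j/a}}\le2^{-2\beta j},\qquad\sum_k\|\varphi_j*g_k\|_2^2\lesssim\sum_{k\ge1}\frac{2^{jd}}{(k+2^{j/a})^2}\le2^{-2\beta j}.
\]
By Lemma~\ref{lem:mom} and the first bound, $\tn{\varphi_j*(f-m_N)}_r\lesssim\min(h_N^\beta,2^{-\beta j})$ for all $j\ge0$. Inserting this in \eqref{eq:emb}, with $r$ so large that $\gamma+d/r\le\gamma'$, proves the second bound.

(iii) Here $m_n-\bar m_n=\sum_{k\le n}(\delta_{X_k}-f_0)*g_k$, with $g_k=\alpha_nA_k*\Lambda_n$. Both $\sup_k\|g_k\|_\infty$ and $\sum_k\|g_k\|_2^2$ are $O(n^{ad-1})$, and the last display holds because $k\le n$. So the proof of (ii) applies.
\end{proof}

\begin{theorem}\label{thm:smooth}
Under A\ref{a2}, a.s.\ $f\in C^\gamma$ for every $\gamma<\beta$, and both $p_n$ and $m_n$ converge to $f$ uniformly on $\R^d$. In particular, $P_n\to\F$ in total variation a.s.
\end{theorem}
\begin{proof}
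By \eqref{eq:decay}, $|\hat m_1(t)|\lesssim(1+|t|)^{-2\beta-d}$, so $m_1\in C^\gamma$ for all $\gamma<2\beta$. By Proposition~\ref{prop:bounds}(ii), $f-m_1\in C^\gamma$ for all $\gamma<\beta$. The same proposition gives $\E(\|p_n-f\|_\infty+\|m_n-f\|_\infty)^r\lesssim n^{-\zeta r}$ for every $r$. Uniform convergence follows by Borel--Cantelli, and convergence in total variation by Scheff\'e's lemma.
\end{proof}

The range $a<1/d$ is optimal, because $\F$ is singular for $a\ge1/d$. The estimates also show that the a.c.i.d.\ theory of \cite{bc25,bc26} covers recursive estimators with the usual bandwidths, if one allows a random sequence $\xi$. Recall that $X$ is $\xi$-a.c.i.d.\ if $\text{TV}(\E_nP_{n+1},P_n)\le\xi_n$ for all $n$.

\begin{corollary}
Under A\ref{a2}, if $\nu_0$ has a finite second moment, the recursive rule is $\xi$-a.c.i.d.\ with $\E\xi_n\lesssim n^{-1-\zeta}$.
\end{corollary}
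\begin{proof}
We may take $\xi_n=\alpha_{n+1}\|p_n*K_{n+1}-p_n\|_1$. The measures $\E P_n=\nu_0*\Lambda_{0,n}$ have bounded second moments. Splitting the integral at $|x|=R$ and using Proposition~\ref{prop:bounds}(i), we get $n\E\xi_n\lesssim R^dh_n^{\gamma_1}+R^{-2}$. It remains to take for $R$ a small power of $n$.
\end{proof}

\section{A CLT for the Density of $\F$}\label{sec:clt}

We now describe the posterior at the scale of the bandwidth. Let
\[
U_n=\sqrt{nh_n^d}\,(f-m_n),\qquad\ell(t)=\exp\Big(-\int_1^\infty\big(1-\hat K(v^{-a}t)\big)\frac{\di v}v\Big).
\]
Put $\kappa=\ell$ for the classical rule and $\kappa=\hat K\ell$ for the recursive rule, and define
\begin{equation}\label{eq:S}
S(t)=\frac1{(2\pi)^d}\int_1^\infty\kappa(v^{-a}t)^2\,\frac{\di v}{v^2},\qquad V=\int S(t)\,\di t=\frac{\|\kappa\|_2^2}{(2\pi)^d(1-ad)}.
\end{equation}
For fixed $t$ and $v\ge1$, and $k=\lceil nv\rceil$ with $n$ large,
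\[
\log\hat\Lambda_k(t/h_n)=-\sum_{j>k}\alpha_j\big(1-\hat K(h_jt/h_n)\big)+O(1/n).
\]
This is a Riemann sum, whose tail is controlled by $1-\hat K(u)\lesssim|u|^2$. Hence
\begin{equation}\label{eq:riem}
\hat\Lambda_{\lceil nv\rceil}(t/h_n)\to\ell(v^{-a}t),\qquad\hat L_{\lceil nv\rceil}(t/h_n)\to\kappa(v^{-a}t).
\end{equation}
By \eqref{eq:decay}, $|\kappa(t)|\lesssim(1+|t|)^{-1/a}$. Also $\kappa$ is continuous and $\kappa(0)=1$. Rescaling $v$ by $|t|^{1/a}$ in \eqref{eq:S} then gives
\[
S(t)\asymp(1+|t|)^{-2\beta-d}.
\]
This is the order of the spectral density of a Mat\'ern process of regularity $\beta$.

\begin{theorem}\label{thm:clt}
Assume A\ref{a2}. Let either $X$ have law $\PP$ and $f_*=f$, or let $X$ be i.i.d.\ from $f_0$ and $f_*=f_0$. For almost every data sequence, for all $x\in\R^d$ and all finite signed measures $\psi$, the law of $\int U_n(x+h_nu)\,\psi(\di u)$ under $\Pi_n$ converges weakly to
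\[
\text{\rm N}\Big(0,\;f_*(x)\int|\hat\psi(t)|^2S(t)\,\di t\Big).
\]
In particular, the posterior law of $U_n(x)$ converges to $\text{\rm N}(0,f_*(x)V)$.
\end{theorem}
\begin{proof}
Write $U_n=\sum_{k>n}d_k$, where
\[
d_k=(\delta_{X_k}-p_{k-1})*g_k,\qquad g_k=\sqrt{nh_n^d}\,\alpha_kL_k .
\]
The series converges uniformly, by Theorem~\ref{thm:smooth}. With $w_k=nh_n^dk^{ad-2}$, Lemma~\ref{lem:kern} gives
\begin{equation}\label{eq:w}
\|g_k\|_\infty\lesssim h_n^\beta,\qquad\|g_k\|_1\|g_k\|_\infty\lesssim w_k,\qquad\|g_k\|_1^2\lesssim h_n^dw_k,\qquad\sum_{k>n}w_k\lesssim1 .
\end{equation}

We first show that the conditional covariances are almost determined at time $n$. Define
\[
R_n=\sum_{k>n}\sup_{x,y}\big|\E_{k-1}\big(d_k(x)d_k(y)\big)-m_n(x)\,(g_k*g_k)(x-y)\big| .
\]
We have
\[
\E_{k-1}\big(d_k(x)d_k(y)\big)=\int g_k(x-z)g_k(y-z)p_{k-1}(z)\,\di z-(g_k*p_{k-1})(x)\,(g_k*p_{k-1})(y).
\]
In the integral, replace $p_{k-1}(z)$ first by $p_{k-1}(x)$ and then by $m_n(x)$. Since $L_k$ is symmetric with second moment $O(h_n^2)$,
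\[
R_n\lesssim\sum_{k>n}w_k\Big(h_n^{\gamma_1}\|p_{k-1}\|_{C^{\gamma_1}}+\|p_{k-1}-m_n\|_\infty+h_n^d\|p_{k-1}\|_\infty^2\Big).
\]
Write $p_{k-1}-m_n=(p_{k-1}-m_{k-1})+(m_{k-1}-f)+(f-m_n)$. Proposition~\ref{prop:bounds} gives, under both $\PP$ and $\Q_n$,
\begin{equation}\label{eq:R}
(\E R_n^r)^{1/r}\lesssim n^{-\zeta}\qquad\text{for every }r\ge1 .
\end{equation}
By Jensen's inequality and Borel--Cantelli, the mean of $R_n$ under $\Pi_n$ tends to zero for almost every data sequence, in both settings.

Also $\|m_n-f_*\|_\infty\to0$ a.s. Under $\PP$ this is Theorem~\ref{thm:smooth}. For i.i.d.\ data it follows from Proposition~\ref{prop:bounds}(iii) and the following bound on the bias. If $f_0\in C^s$ with $0<s\le2$, then $|f_0(x+z)+f_0(x-z)-2f_0(x)|\lesssim|z|^s$. The law $A_i*\Lambda_n$ is symmetric with second moment $O(h_i^2)$, so
\begin{equation}\label{eq:bias}
\|\bar m_n-f_0\|_\infty\le\theta\alpha_n\|\nu_0*\Lambda_n-f_0\|_\infty+\alpha_n\sum_{i\le n}\|f_0*A_i*\Lambda_n-f_0\|_\infty\lesssim h_n^{2\beta}+\frac1n\sum_{i\le n}h_i^s .
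\end{equation}

Next, Fourier inversion gives
\[
\sum_{k>n}(g_k*g_k)(h_nu)=\frac1{(2\pi)^d}\int e^{it\cdot u}\int_1^\infty(n\alpha_{\lceil nv\rceil})^2\,\hat L_{\lceil nv\rceil}(t/h_n)^2\,\di v\,\di t .
\]
By \eqref{eq:decay}, the integrand is dominated by a multiple of $v^{-2}(1+v^{-a}|t|)^{-2/a}$, which is integrable because $ad<1$. By \eqref{eq:riem}, the sum converges to $\int e^{it\cdot u}S(t)\di t$, uniformly in $u$.

Under $\Pi_n$, the variable in the statement is thus a sum of martingale differences that are uniformly $O(h_n^\beta)$. The sum of their conditional variances converges in probability to $f_*(x)\int|\hat\psi|^2S$. The martingale CLT of Appendix~\ref{app:aux} concludes the proof.
\end{proof}

Theorem~\ref{thm:clt} shows that a fresh fluctuation of size $h^\beta$ is added at every scale $h$. This implies that Theorem~\ref{thm:smooth} is sharp. Say that $f$ is \emph{$\beta$-H\"older at $x$} if $f(x+z)=Q(z)+O(|z|^\beta)$ as $z\to0$, for some polynomial $Q$.

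\begin{theorem}\label{thm:rough}
Under A\ref{a2}, a.s.\ $f$ fails to be $\beta$-H\"older at $\F$-almost every point. Hence its pointwise H\"older exponent equals $\beta$ at $\F$-almost every point.
\end{theorem}
\begin{proof}
Let $\psi\ne0$ be a real Schwartz function with $\hat\psi=0$ near the origin, so that all moments of $\psi$ vanish. Put
\[
\sigma^2=\int|\hat\psi|^2S>0,\qquad T_n(x)=\sqrt{nh_n^d}\int f(x+h_nu)\psi(u)\,\di u .
\]
Suppose that $f$ is $\beta$-H\"older at $x$. We may take $Q$ of degree less than $\beta$. Since $f$ is bounded, $|f(x+z)-Q(z)|\le C|z|^\beta$ then holds for all $z$, and therefore $\sup_n|T_n(x)|<\infty$.

Fix $x$ and $M$, and let $G=\{\sup_n|T_n(x)|\le M\}$. The variable $T_n(x)$ differs from $\int U_n(x+h_nu)\psi(u)\di u$ by a $\cG_n$-measurable term. Weak convergence to a continuous law is uniform over intervals. Hence Theorem~\ref{thm:clt} gives, a.s.\ on $\{f(x)>0\}$,
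\[
\limsup_n\PP(G\mid\cG_n)\le\text{N}\big(0,\sigma^2f(x)\big)([-M,M])<1 .
\]
But $\PP(G\mid\cG_n)\to\mathbb I_G$ a.s., so $\PP(G\cap\{f(x)>0\})=0$. Let $M\to\infty$ and apply Fubini's theorem. Almost surely, $\sup_n|T_n(x)|=\infty$ for Lebesgue-almost every $x$ with $f(x)>0$.
\end{proof}

\section{Contraction Rates and Frequentist Coverage}\label{sec:freq}

In this section the data are i.i.d.\ from $f_0$. The posterior variance $V$ has to be compared with the sampling variance of the posterior mean. The latter is governed by
\[
V_0=\frac{\|\ell\|_2^2}{(2\pi)^d}\quad\text{(classical)},\qquad V_0=\frac1{(2\pi)^d}\int\ell(t)^2\int_0^1\hat K(v^{-a}t)^2\,\di v\,\di t\quad\text{(recursive)}.
\]

\begin{lemma}\label{lem:var}
For both rules, $0<V_0<V$. For the classical rule, $V/V_0=1+d/(2\beta)$, whatever the kernel.
\end{lemma}
\begin{proof}
For the classical rule, \eqref{eq:S} gives $V/V_0=1/(1-ad)=1+d/(2\beta)$. For the recursive rule, the derivative of $v\mapsto\ell(v^{-a}t)/v$ is $-\kappa(v^{-a}t)/v^2$. Hence $\ell(t)=\int_1^\infty\kappa(v^{-a}t)v^{-2}\di v$, and Jensen's inequality gives $\ell^2\le(2\pi)^dS$. The claim follows, since $\ell>0$ and $\hat K^2<1$ away from the origin.
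\end{proof}

Fix a level $1-\tau\in(0,1)$, and a compact cube $I$ with $f_I:=\max_If_0>0$. Let $\Phi$ be the standard normal distribution function, and $z=\Phi^{-1}(1-\tau/2)$. The credible band on $I$ is
\[
\mathcal B_n=\Big\{g:\sup_I|g-m_n|\le\varrho_n\Big\},
\]
where $\varrho_n$ is the $(1-\tau)$-quantile of $\sup_I|f-m_n|$ under $\Pi_n$.

\begin{theorem}\label{thm:freq}
Assume A\ref{a2}, and let the data be i.i.d.\ from $f_0\in C^s$, with $0<s\le2$.
\begin{enumerate}
\item[(i)] For every $r\in[2,\infty)$,
\[
\E\int\|f-f_0\|_{L^r(I)}\,\di\Pi_n\lesssim n^{-\min(s,\beta)/(2\beta+d)}.
\]
\item[(ii)] If $s>\beta$ and $f_0(x)>0$, the equal-tailed credible interval for $f(x)$ contains $f_0(x)$ with probability tending to $2\Phi(z\sqrt{V/V_0})-1$, which exceeds $1-\tau$.
\item[(iii)] The radius of the band satisfies
\[
\varrho_n=(1+o_P(1))\sqrt{\frac{2ad\,Vf_I\log n}{nh_n^d}} .
\]
If $s\ge\beta$, then $f_0\in\mathcal B_n$ with probability tending to one.
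\end{enumerate}
\end{theorem}
\begin{proof}
Since $a\beta<1/2$, we may assume that $as<1$, by lowering $s$ if necessary while keeping $s>\beta$. Then \eqref{eq:bias} becomes
\begin{equation}\label{eq:bias2}
\|\bar m_n-f_0\|_\infty\lesssim h_n^{2\beta}+h_n^s .
\end{equation}
Part (i) follows from \eqref{eq:bias2} and Proposition~\ref{prop:bounds}(ii)--(iii).

(ii) Let
\[
W_n=\sqrt{nh_n^d}\,(m_n-\bar m_n)=\sum_{i\le n}(\delta_{X_i}-f_0)*g_i,\qquad g_i=\sqrt{nh_n^d}\,\alpha_nA_i*\Lambda_n .
\]
Here $\|g_i\|_\infty\lesssim h_n^\beta$, $\|g_i\|_1\|g_i\|_\infty\lesssim1/n$ and $\|g_i\|_1^2\le h_n^d/n$. As in the proof of Theorem~\ref{thm:clt}, uniformly in $x$,
\[
\text{Var}\,W_n(x)=f_0(x)\sum_{i\le n}\|g_i\|_2^2+O\Big(h_n^d+\frac1n\sum_{i\le n}h_i^{\gamma_0}\Big)\to f_0(x)V_0 .
\]
The limit follows from Plancherel's theorem, \eqref{eq:decay} and \eqref{eq:riem}. By Lindeberg's CLT and \eqref{eq:bias2}, $\sqrt{nh_n^d}\,(m_n(x)-f_0(x))$ converges in law to $\text{N}(0,f_0(x)V_0)$. By Theorem~\ref{thm:clt}, the endpoints of the credible interval are
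\[
m_n(x)\pm(z+o(1))\sqrt{f_0(x)V/(nh_n^d)}\qquad\text{a.s.}
\]
Together with Lemma~\ref{lem:var}, this proves (ii).

(iii) We show that, under $\Q_n$,
\begin{equation}\label{eq:sup}
\frac{\sup_I|U_n|}{\sqrt{2ad\log n}}=\sqrt{Vf_I}+o_P(1),\qquad\frac{\sup_I|W_n|}{\sqrt{2ad\log n}}\le\sqrt{V_0f_I}+o_P(1).
\end{equation}
Fix $0<\epsilon<a/3$. For $k>n$, let $d_k$, $g_k$ and $w_k$ be as in the proof of Theorem~\ref{thm:clt}.

\emph{Upper bounds.} Take a grid in $I$ with mesh $h_nn^{-\epsilon}$, and hence with $O(n^{d(a+\epsilon)})$ points. By \eqref{eq:R}, with probability tending to one, $\sum_{k>n}\E_{k-1}d_k(x)^2\le Vf_I+\epsilon$ for all $x\in I$. The increments are $O(h_n^\beta)$. By Freedman's inequality \eqref{eq:freed} and a union bound, with probability tending to one, the maximum of $|U_n|$ on the grid is at most
\[
\sqrt{2(Vf_I+\epsilon)\,d\,(a+2\epsilon)\log n}.
\]
By Proposition~\ref{prop:bounds}(ii), the oscillation of $U_n$ within the grid cells is at most a constant times
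\[
\|U_n\|_{C^{\gamma_0}}(h_nn^{-\epsilon})^{\gamma_0}=O_P\big(h_n^{\gamma_0-\gamma'}n^{-\epsilon\gamma_0}\big).
\]
This is $o_P(1)$ if $\gamma'$ is close enough to $\gamma_0$. The same argument applies to $W_n$, using Proposition~\ref{prop:bounds}(iii) and the variance computed in (ii).

\emph{Lower bound.} Let $x_0$ maximize $f_0$ on $I$. Choose $J\asymp n^{d(a-2\epsilon)}$ points $x_1,\dots,x_J\in I$, within distance $n^{-\epsilon}$ of $x_0$ and at mutual distances at least $h_nn^\epsilon$. For $i\ne j$, Chebyshev's inequality and \eqref{eq:w} give
\[
(g_k*g_k)(x_i-x_j)\le2\|g_k\|_\infty\int_{|y|\ge h_nn^\epsilon/2}g_k(y)\,\di y\lesssim w_kn^{-2\epsilon}.
\]
Apply Lemma~\ref{lem:max} to the vectors $(d_k(x_i))_{i\le J}$, $k>n$, with $\sigma_k^2=f_I\|g_k\|_2^2$. We have $\sigma^2\to Vf_I$ and $b\asymp\log n$. Since $\sigma_k^2\lesssim1/n$, we can take $\eta\asymp h_n^\beta$. Moreover,
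\[
\Delta\lesssim\E R_n+\E\|m_n-f_0\|_\infty+n^{-\epsilon\gamma_0}+n^{-2\epsilon}\lesssim n^{-\zeta}.
\]
So the error term in Lemma~\ref{lem:max} tends to zero. The maximum of $J$ independent standard normal variables is $(1+o_P(1))\sqrt{2\log J}$. Hence, with probability tending to one,
\[
\max_iU_n(x_i)\ge\sqrt{2Vf_I\,d\,(a-3\epsilon)\log n}.
\]
As $\epsilon$ is arbitrary, \eqref{eq:sup} follows.

If the $\Q_n$-probability of an event tends to zero, then its $\Pi_n$-probability tends to zero in probability. So the first part of \eqref{eq:sup} gives the expansion of $\varrho_n$. If $s\ge\beta$, then $\sqrt{nh_n^d}\,\|\bar m_n-f_0\|_\infty=O(1)$ by \eqref{eq:bias2}. The second part of \eqref{eq:sup} now gives
\[
\varrho_n^{-1}\sup_I|m_n-f_0|\le\sqrt{V_0/V}+o_P(1),
\]
and Lemma~\ref{lem:var} concludes the proof.
\end{proof}

For $s=\beta$, the rate in (i) is the minimax rate over H\"older balls, see e.g.\ \cite{tsy09}. The restriction $s\le2$ is the usual one for nonnegative kernels. The conservative coverage in (ii) parallels what is known for Gaussian priors that are rougher than the truth \citep{kvv11}. The bandwidths are deterministic throughout, and we do not address adaptation to unknown smoothness.

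\begin{example}[Example~\ref{ex:intro} continued]
Consider the classical rule with $d=1$. For $a=1/3$ and $f_0\in C^s$ with $s>1$, pointwise $95\%$ credible intervals have limiting coverage $2\Phi(1.96\sqrt{3/2})-1\approx0.984$, for every kernel satisfying A\ref{a1} and A\ref{a2}. For $a=1/5$ and $f_0\in C^2$, the bias can be as large as the standard deviation. The credible band still has coverage tending to one, and its width is of order $n^{-2/5}\sqrt{\log n}$.
\end{example}

\appendix
\section{Auxiliary results}\label{app:aux}

Let $(d_k)$ be real martingale differences, and put $Q=\sum_k\E_{k-1}d_k^2$. Rosenthal's inequality \citep[Theorem 2.12]{hh80} states that, for $r\ge2$,
\begin{equation}\label{eq:ros}
\E\Big|\sum_kd_k\Big|^r\le C_r\Big(\E Q^{r/2}+\sum_k\E|d_k|^r\Big).
\end{equation}
If $|d_k|\le\eta$ for all $k$, Freedman's inequality \citep{fre75} states that, for $t,\sigma>0$,
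\begin{equation}\label{eq:freed}
\PP\Big(\Big|\sum_kd_k\Big|\ge t,\;Q\le\sigma^2\Big)\le2\exp\Big(-\frac{t^2}{2(\sigma^2+\eta t)}\Big).
\end{equation}
For an array of such sequences, if $\eta\to0$ and $Q$ converges in probability to a constant $\sigma^2$, then the row sums converge in law to $\text{N}(0,\sigma^2)$ \citep[Corollary 3.1 and the remarks following it]{hh80}. These three statements extend by truncation to series that converge in $L^2$.

Let $\varphi_0$ be a real symmetric Schwartz function with $\hat\varphi_0(t)=1$ for $|t|\le1$ and $\hat\varphi_0(t)=0$ for $|t|\ge2$. For $j\ge1$, define $\hat\varphi_j(t)=\hat\varphi_0(2^{-j}t)-\hat\varphi_0(2^{1-j}t)$, which is supported in $2^{j-1}\le|t|\le2^{j+1}$. Then $\sup_j\|\varphi_j\|_1<\infty$, and $\|\varphi_j*u\|_\infty\lesssim2^{-j\gamma}\|u\|_{C^\gamma}$. Bernstein's inequalities \citep[Lemma 2.1]{bcd11} give, for $\gamma>0$ and $r\ge1$,
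\begin{equation}\label{eq:emb}
\|u\|_{C^\gamma}\lesssim\sum_{j\ge0}2^{j(\gamma+d/r)}\|\varphi_j*u\|_r .
\end{equation}
In particular, $u$ has a version in $C^\gamma$ when the right side is finite.

\section{A Comparison Lemma for Maxima of Martingales}

The proof of the next lemma uses Lindeberg's method with a smooth maximum, as in \cite{cha06,cck13}.

\begin{lemma}\label{lem:max}
Let $(d_k)$ be martingale differences in $\R^J$, $J\ge2$, with $|d_{k,i}|\le\eta$. Let $0\le\sigma_k\le\eta$ be constants with $\sigma^2=\sum_k\sigma_k^2<\infty$. Put $b=\log(2J)$ and
\[
\Delta=\sum_k\E\max_{i,j}\big|\E_{k-1}(d_{k,i}d_{k,j})-\sigma_k^2\,\mathbb I(i=j)\big| .
\]
Suppose that $\Delta<\infty$ and $b^{3/2}\eta\le1$, and let $N_1,\dots,N_J$ be independent standard normal variables. Then, for a universal constant $C$ and all $t$,
\[
\PP\Big(\max_i\sum_kd_{k,i}\le t\Big)\le\PP\Big(\sigma\max_iN_i\le t+2\Big)+C\big(b\Delta+b^2\eta\sigma^2\big).
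\]
\end{lemma}
\begin{proof}
Let $\chi:\R\to[0,1]$ be a fixed smooth function, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Define
\[
\Psi(v)=\chi\Big(b^{-1}\log\sum_ie^{bv_i}-t\Big),\qquad\omega_i(v)=\frac{e^{bv_i}}{\sum_je^{bv_j}} .
\]
Then $\mathbb I(\max_iv_i\le t)\le\Psi(v)\le\mathbb I(\max_iv_i\le t+2)$. In a direction $w$, the first three derivatives of $b^{-1}\log\sum_ie^{bv_i}$ are $1$, $b$ and $b^2$ times the first three cumulants of $w$ under the weights $\omega(v)$. Together with the formula for the Hessian, this gives
\[
\sum_{i,j}|\partial_{ij}\Psi|\le Cb,\qquad|D^3\Psi(v)[w,w,w]|\le Cb^2\sum_i\omega_i(v)|w_i|^3 .
\]
Also $\omega_i(v+w)\le e^{2b|w|_\infty}\omega_i(v)$, where $|w|_\infty=\max_i|w_i|$.

Let $G_k\sim\text{N}(0,\sigma_k^2\,\text{Id})$ be independent of each other and of the filtration, and put $Y_k=\sum_{l<k}d_l+\sum_{l>k}G_l$. By telescoping,
\[
\E\Psi\Big(\sum_kd_k\Big)-\E\Psi\Big(\sum_kG_k\Big)=\sum_k\E\big(\Psi(Y_k+d_k)-\Psi(Y_k+G_k)\big).
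\]
Expand each term to second order at $Y_k$, and condition on the past at time $k-1$ and on $(G_l)_{l>k}$. The linear terms vanish, and the quadratic terms contribute at most $Cb\Delta$ in total. For $w\in\{d_k,G_k\}$, the expected remainder is at most
\[
Cb^2\,\E\Big(e^{2b|w|_\infty}\sum_i\omega_i(Y_k)|w_i|^3\Big).
\]
Since $b\eta\le1$, the remainders with $w=d_k$ add up to at most $Cb^2\eta(\sigma^2+\Delta)\le C(b^2\eta\sigma^2+b\Delta)$. For $w=G_k$, we use $b\sigma_k\le b^{-1/2}$ and Jensen's inequality to get
\[
\E e^{4b|G_k|_\infty}\le\big(\E e^{4\sqrt b\max_i|N_i|}\big)^{1/b}\le(2Je^{8b})^{1/b}=e^9 .
\]
By the Cauchy--Schwarz inequality, each of these remainders is at most $Cb^2\sigma_k^3$. They add up to at most $Cb^2\eta\sigma^2$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ald85} D. J. Aldous, \emph{Exchangeability and related topics}, \'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour XIII, Lecture Notes in Mathematics 1117, Springer, 1985, 1--198.
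\bibitem{bcd11} H. Bahouri, J.-Y. Chemin and R. Danchin, \emph{Fourier Analysis and Nonlinear Partial Differential Equations}, Springer, 2011.
\bibitem{bt22} A. Bandyopadhyay and D. Thacker, \emph{A new approach to P\'olya urn schemes and its infinite color generalization}, Ann. Appl. Probab. 32 (2022), 46--79.
\bibitem{bc25} M. Battiston and L. Cappello, \emph{Bayesian predictive inference beyond martingales}, J. Mach. Learn. Res. 27 (2026), no. 236, 1--42.
\bibitem{bc26} M. Battiston and L. Cappello, \emph{Limit theorems for almost conditionally identically distributed random variables}, arXiv:2611.28967 (2026).
\bibitem{bpr04} P. Berti, L. Pratelli and P. Rigo, \emph{Limit theorems for a class of identically distributed random variables}, Ann. Probab. 32 (2004), 2029--2052.
\bibitem{bpr13} P. Berti, L. Pratelli and P. Rigo, \emph{Exchangeable sequences driven by an absolutely continuous random measure}, Ann. Probab. 41 (2013), 2090--2102.
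\bibitem{cha06} S. Chatterjee, \emph{A simple invariance theorem}, arXiv:math/0508213 (2005).
\bibitem{cck13} V. Chernozhukov, D. Chetverikov and K. Kato, \emph{Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors}, Ann. Statist. 41 (2013), 2786--2819.
\bibitem{dh79} D. A. Dawson and K. J. Hochberg, \emph{The carrying dimension of a stochastic measure diffusion}, Ann. Probab. 7 (1979), 693--703.
\bibitem{fhw23} E. Fong, C. Holmes and S. G. Walker, \emph{Martingale posterior distributions}, J. R. Stat. Soc. Ser. B 85 (2023), 1357--1391.
\bibitem{fp25} S. Fortini and S. Petrone, \emph{Exchangeability, prediction and predictive modeling in Bayesian statistics}, Statist. Sci. 40 (2025), 40--67.
\bibitem{fw26} D. T. Frazier and H. Wang, \emph{Concentration and calibration in predictive Bayesian inference}, arXiv:2605.00455 (2026).
\bibitem{fre75} D. A. Freedman, \emph{On tail probabilities for martingales}, Ann. Probab. 3 (1975), 100--118.
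\bibitem{hh80} P. Hall and C. C. Heyde, \emph{Martingale Limit Theory and Its Application}, Academic Press, 1980.
\bibitem{hil26} T. Hilbert, \emph{Predictive inference via kernel density estimates}, arXiv:2605.14008 (2026).
\bibitem{hcsrs26} T. Hilbert, D. Christensen, T. Svardal, L. R{\o}nneberg and E. A. Stoltenberg, \emph{Posterior uncertainty for kernel density estimates via predictive inference}, arXiv:2607.03927 (2026).
\bibitem{jw35} B. Jessen and A. Wintner, \emph{Distribution functions and the Riemann zeta function}, Trans. Amer. Math. Soc. 38 (1935), 48--88.
\bibitem{kvv11} B. T. Knapik, A. W. van der Vaart and J. H. van Zanten, \emph{Bayesian inverse problems with Gaussian priors}, Ann. Statist. 39 (2011), 2626--2657.
\bibitem{ks88} N. Konno and T. Shiga, \emph{Stochastic partial differential equations for some measure-valued diffusions}, Probab. Theory Related Fields 79 (1988), 201--225.
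\bibitem{mm17} C. Mailler and J.-F. Marckert, \emph{Measure-valued P\'olya urn processes}, Electron. J. Probab. 22 (2017), no. 26, 1--33.
\bibitem{mat95} P. Mattila, \emph{Geometry of Sets and Measures in Euclidean Spaces}, Cambridge University Press, 1995.
\bibitem{tsy09} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation}, Springer, 2009.
\bibitem{west91} M. West, \emph{Kernel density estimation and marginalization consistency}, Biometrika 78 (1991), 421--425.
\end{thebibliography}

\end{document}
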